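# The particle complexity of displacement convex optimization with entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods minimize a function of probability measures while evaluating it only on measures with $n$ atoms. We determine how accurate they can be when the objective is a continuous displacement convex function over $\mathbb R^d$ plus $\tau$ times the entropy. For all $n,d\ge2$, the best possible worst-case error is $\tau d\log\frac{1}{1-n^{-2/d}}$, up to a factor of 36. Hence the number of particles required for accuracy $\epsilon\le\tau d$ lies between $(\tau d/\epsilon)^{d/2}$ and $(25\tau d/\epsilon)^{d/2}$. No Lipschitz constant, smoothness constant or diameter enters these bounds. The upper bound comes from a convex program in the particles, which proximal particle gradient descent solves for Lipschitz or smooth functions. The lower bound allows unlimited computation, and the exponent $d/2$ persists for smooth, strongly displacement convex functions. We also prove that, under strong displacement convexity, interacting Langevin particles attain the optimal exponential order without any smoothness assumption.

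## 1 Introduction

Entropy-regularized objectives over probability measures describe diffusion and sampling [2], the noisy training of two-layer networks [3], and the equilibria of interacting gases [4]. They have the form

$$F(\mu)=G(\mu)+\tau\,\mathrm{Ent}(\mu),\qquad \mathrm{Ent}(\mu)=\int\mu\log\mu, \tag{1}$$

where $\tau>0$ and $\mathrm{Ent}(\mu)=+\infty$ if $\mu$ has no density. When $G$ is displacement convex, so is $F$, and its Wasserstein gradient flow is a global optimization method. An implementation must replace this flow by finitely many particles.

Daneshmand, Lee and Jin [1] analyze particle gradient descent for displacement convex functions without the entropy. They name the entropy as a major limitation of their analysis, and ask for the complexity of finite-particle algorithms that include it. In dimension $d\ge2$, this case holds the real difficulty. A result of Cavagnari, Savaré and Sodini [5] implies that a continuous displacement convex function never increases when a measure is collapsed to its mean. Without the entropy, one particle is therefore enough. With it, the minimizer has a density, and its quality must be inferred from values of $G$ at sparse measures.

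We study this question for all particle algorithms at once. A measure is *$n$-sparse* if it has at most $n$ atoms, with arbitrary weights. An *$n$-particle method* is any rule, possibly randomized, that receives the restriction of $G$ to all $n$-sparse measures and returns a probability measure $\rho$ with finite second moment. This restriction determines all derivatives in the positions and weights of $n$ particles. The model thus includes noise, momentum, birth and death of particles, and arbitrary post-processing. With $F^*=\inf F$, define

$$\mathcal E(n,d,\tau)=\inf_{\text{methods}}\ \sup_G\ \mathbb E\,[F(\rho)-F^*].$$

The supremum is over real-valued, $W_2$-continuous, displacement convex $G$ with $F^*>-\infty$.

### 1.1 Main contributions

**Theorem 1.1.** *Let $n,d\ge2$ and $\Lambda=\log\frac1{1-n^{-2/d}}$. Then*

$$\tau d\Lambda\ \le\ \mathcal E(n,d,\tau)\ \le\ 36\,\tau d\Lambda .$$

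*If $n<2^d$, then also $\mathcal E(n,d,\tau)\le\tau d(\Lambda+3)$. For $0<\epsilon\le\tau d$, the smallest $n\ge 2$ with $\mathcal E(n,d,\tau)\le\epsilon$ obeys*

$$(\tau d/\epsilon)^{d/2}\le n\le(25\,\tau d/\epsilon)^{d/2}.$$

The bounds are asymptotically equal when $\log n=o(d)$. In particular, with polynomially many particles the best possible error is $(1+o(1))\,\tau d\log d$. Following [1], we split the upper bound into two errors.

**Approximation error.** Every density dominates a sparse measure in the convex order, and this sparse measure dominates a second density with almost the same entropy. With $n=m^d$ atoms, the entropy changes by at most $16\,d\,n^{-2/d}$, whatever the original density is (Theorem 4.4). Since $G$ is monotone in this order, the discretization costs nothing in $G$. An argument through Lipschitz continuity and Wasserstein approximation would give only the rate $n^{-1/d}$.

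**Optimization error.** The construction yields an objective that is convex in the particles. Proximal gradient descent minimizes it in a number of steps independent of $n$ (Theorem 5.1).

**Lower bounds.** We construct displacement convex functions that agree on every $n$-sparse measure, but whose regularized minimizers differ (Theorems 6.1 and 6.2). They are derived from the $k$-means objective.

Finally, we analyze the stochastic particle system that [1] asks about. Its stationary law is accurate with $(3d/\epsilon)^{d/2}$ particles, times a polynomial factor (Theorem 7.1).

| Regularity of $G$ | Particles necessary | Particles sufficient | Gradient steps |
|---|---|---|---|
| continuous | $(\tau d/\epsilon)^{d/2}$ | $(25\tau d/\epsilon)^{d/2}$ | not bounded here |
| $L$-Lipschitz | $(\tau d/(2\epsilon))^{d/2}$ | $(50\tau d/\epsilon)^{d/2}$ | $O(L^2R^2/\epsilon^2)$ |
| $\ell$-smooth | $(\tau d/(64\epsilon))^{d/2}$ | $(50\tau d/\epsilon)^{d/2}$ | $O(\ell R^2/\epsilon)$ |

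*Table 1: Cost of an error $\epsilon\le\tau d$ in (1). Here $R^2$ bounds the second moment of a minimizer. The lower bounds place no restriction on $R$.*

## 2 Related works

Interacting diffusions are the usual particle method for (1). A polynomial number of particles suffices under additional structure, such as regular pairwise interactions or bounded second derivatives in the measure [7, 8, 9, 10]. The Lipschitz condition in maximum mean discrepancy plays a similar role in [1]. For a drift that is only Wasserstein-Lipschitz, Sznitman's coupling [7] and the estimates of [11] give a squared error of order $n^{-2/d}$ when $d>4$. We show that no particle method improves this exponent, and that displacement convexity achieves it without a Lipschitz drift.

The closest lower bound we know is due to Daudin, Delarue and Jackson [12]. They show that the value of an $n$-particle control problem with Lipschitz costs may converge as slowly as $n^{-1/d}$. Their example also exploits the distance from a density to sparse measures. It is not displacement convex, and it concerns one particle system rather than all algorithms.

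Deterministic particle methods replace the entropy by a kernel estimate [13, 16, 17] or by an energy of Laguerre cells [14, 15]. These works approximate specific diffusion equations under regularity assumptions. Recent results on acceleration [18, 19] count time or iterations of dynamics on general measures, and leave open the number of atoms.

Several of our ingredients are classical. Spacing formulas for the entropy are used in one-dimensional Lagrangian schemes [20]. Triangular maps are a standard tool for entropy inequalities [21, 28] and Bayesian computation [22], and piecewise linear maps give convex programs for mean-field variational inference [23]. Averaging over cells and splitting mass among vertices are the operations of primal and dual quantization [24]. Our weights come from Korovkin's positive kernel [25]. The new point is that these operations can be matched so that their entropy loss is of order $d\,n^{-2/d}$ for every density. This is an entropic counterpart of the approximation of convex bodies in volume by inscribed polytopes [26].

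## 3 Displacement convex functions

### 3.1 Optimal transport

Throughout, $d\ge2$, all measures have finite second moments, and $\gamma$ is the standard Gaussian on $\mathbb R^d$. We write $G(X)$ and $\mathrm{Ent}(X)$ for the values at the law of a random vector $X$. Random vectors belong to $L^2$ of an atomless probability space, with $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and norm $\|X\|$. For fixed $X\sim\mu$, one has $W_2(\mu,\nu)=\inf_{Y\sim\nu}\|X-Y\|$.

The function $G$ is *displacement convex* if $t\mapsto G((1-t)X+tY)$ is convex on $[0,1]$ for every optimal coupling $(X,Y)$ [4]. It is *$\lambda$-displacement convex* if $G(X)-\frac\lambda2\|X\|^2$ is displacement convex. Continuity and Lipschitz continuity refer to $W_2$. We call $G$ *$\ell$-smooth* if $X\mapsto G(X)$ has an $\ell$-Lipschitz gradient on $L^2$.

### 3.2 The convex order

Write $\rho\preceq\mu$ if $\rho$ is the law of a conditional expectation of some $X\sim\mu$. Equivalently, $\int\varphi\,d\rho\le\int\varphi\,d\mu$ for all convex $\varphi$ [33]. The next proposition is due to [5]; see also [6]. We include a short proof. All proofs are in the appendix.

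**Proposition 3.1.** *Let $G$ be real-valued, continuous and displacement convex. Then (a) $X\mapsto G(X)$ is convex on $L^2$, and (b) $\rho\preceq\mu$ implies $G(\rho)\le G(\mu)$.*

**Example.** This class contains potential and interaction energies with convex integrands of at most quadratic growth. It also contains the largest eigenvalue of the covariance, and every continuous law-invariant convex risk measure.

### 3.3 Triangular maps

A map $T$ is *triangular* if $T_j(u)$ depends only on $u_1,\dots,u_j$. It is *increasing* if, in addition, each $T_j$ increases in $u_j$ and its pointwise derivative $\partial_jT_j$ is positive almost everywhere. We use the following standard facts [21].

**Lemma 3.2.** *Let $U$ be uniform on $(0,1)^d$ or standard Gaussian, and consider square-integrable increasing triangular maps.*

*(a) Every measure with a density is the law of $T(U)$ for such a map.*

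*(b) $\mathrm{Ent}(T(U))=\mathrm{Ent}(U)-\sum_j\mathbb E\log\partial_jT_j(U)$.*

*(c) An average $S=\mathbb E_\omega T^\omega$ is increasing and triangular, and $\log\partial_jS_j\ge\mathbb E_\omega\log\partial_jT_j^\omega$ almost everywhere.*

## 4 Approximation error

### 4.1 The entropy of ordered points

Fix $m\ge2$ and set

$$a_k=\frac2m\sin^2\frac{\pi k}{m}\quad(0\le k\le m),\qquad p_k=\frac{a_{k-1}+a_k}2\quad(1\le k\le m).$$

Both sequences sum to one, and $a_0=a_m=0$. For $q_1<\dots<q_m$, define

$$h(q)=-\sum_{k=1}^{m-1}a_k\log\frac{q_{k+1}-q_k}{a_k},$$

and let $h=+\infty$ elsewhere. This convex function is the entropy of the histogram with mass $a_k$ on $[q_k,q_{k+1}]$. Splitting each bin equally between its endpoints gives the sparse measure $\sum_kp_k\delta_{q_k}$.

Partition $(0,1)$ into consecutive intervals $I_1,\dots,I_m$ of lengths $p_1,\dots,p_m$. Put $c_2=1$ and $c_m=16/m^2$ for $m\ge3$.

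**Lemma 4.1.** *Let $f$ be a density on $\mathbb R$ with finite entropy, and let $q_k$ be the average of its quantile function over $I_k$. Then $h(q)\le\mathrm{Ent}(f)+c_m$.*

The proof bounds the loss by the discrete Dirichlet energy of $(\sqrt{a_k})$, with no dependence on $f$. Our weights minimize this energy.

### 4.2 Particles on a tree

Let $B\subset\{1,\dots,d\}$. The main case is $B=\{1,\dots,d\}$; smaller sets are needed only when $n<2^d$. Index the particles by $\alpha\in\{1,\dots,m\}^B$ and give them the fixed weights $p_\alpha=\prod_{j\in B}p_{\alpha_j}$.

A *tree configuration over $B$* is a family $w=(w_\alpha)$ in $\mathbb R^d$ such that the $j$th coordinate of $w_\alpha$ depends only on the indices $\alpha_l$ with $l\le j$. These configurations form a vector space. Let $w^{j,\alpha}\in\mathbb R^m$ list the $j$th coordinates obtained when $\alpha_j$ runs from $1$ to $m$ and the other indices stay fixed. Define

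$$\mu_w=\sum_\alpha p_\alpha\delta_{w_\alpha},\qquad H(w)=\sum_{j\in B}\sum_\alpha p_\alpha\,h(w^{j,\alpha}).$$

To recover a density, put $t_k=a_1+\dots+a_k$, so that $0=t_0<\dots<t_{m-1}=1$. Let $b_k$ be the piecewise linear function equal to one at $t_{k-1}$ and zero at the other knots. Then $\sum_kb_k=1$ and $\int_0^1b_k=p_k$. We interpolate the particles by

$$S_w(u)=\sum_\alpha\Big(\prod_{j\in B}b_{\alpha_j}(u_j)\Big)w_\alpha ,$$

and write $\rho_w$ for the law of $S_w(U)$, with $U$ uniform on $(0,1)^d$.

**Lemma 4.2.** *Suppose $H(w)<\infty$. Then $\rho_w\preceq\mu_w$. The map $S_w$ is triangular and does not depend on $u_j$ for $j\notin B$. For $j\in B$, its diagonal derivative is positive almost everywhere, and*

$$-\sum_{j\in B}\mathbb E\log\partial_jS_{w,j}(U)\le H(w).$$

For the reverse direction, let $X\sim\mu$, and let $E_j$ be the expected entropy of the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$. The chain rule gives $\mathrm{Ent}(\mu)=\sum_jE_j$.

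**Lemma 4.3.** *If $\mu$ has finite entropy, there is a tree configuration $w$ over $B$ with $\mu_w\preceq\mu$ and $H(w)\le\sum_{j\in B}(E_j+c_m)$.*

Taking $B=\{1,\dots,d\}$ gives the approximation theorem.

**Theorem 4.4.** *For every $\mu$ with finite entropy and every $m\ge2$, there is a tree configuration of $m^d$ particles such that*

$$\rho_w\preceq\mu_w\preceq\mu,\qquad \mathrm{Ent}(\rho_w)\le H(w)\le\mathrm{Ent}(\mu)+\frac{16d}{m^2}.$$

*For continuous displacement convex $G$, the function $\widehat F(w)=G(\mu_w)+\tau H(w)$ is convex, and*

$$F(\rho_w)\le\widehat F(w)\ \text{ for all }w,\qquad \inf\widehat F\le F^*+\frac{16\tau d}{m^2}.$$

The first statement is sharp up to the constant 16. If $\rho\preceq\nu\preceq\gamma$ and $\nu$ is $n$-sparse, then $\mathrm{Ent}(\rho)\ge\mathrm{Ent}(\gamma)+d\,n^{-2/d}$; see Appendix D.

## 5 Optimization of Lipschitz and smooth functions

Take $B=\{1,\dots,d\}$ and $n=m^d$, and equip tree configurations with the norm $\|w\|^2=\sum_\alpha p_\alpha|w_\alpha|^2$. Starting from $w^{(0)}=0$, iterate

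$$w^{(k+1)}=\arg\min_w\Big\{\tau H(w)+\frac1{2\eta}\big\|w-w^{(k)}+\eta g^{(k)}\big\|^2\Big\}, \tag{2}$$

where $g^{(k)}$ is a subgradient of $w\mapsto G(\mu_w)$ at $w^{(k)}$ in this space. For differentiable $G$, its $j$th coordinate is the weighted average of the $j$th coordinates of $p_\alpha^{-1}\partial_{w_\alpha}G$ over particles sharing $\alpha_1,\dots,\alpha_j$.

The minimization in (2) requires no further access to $G$. It separates into $(n-1)/(m-1)$ convex problems in $m$ variables, each with a tridiagonal Hessian. We assume these are solved exactly.

**Theorem 5.1.** *Let $G$ be displacement convex, and suppose $F$ has a minimizer with second moment at most $R^2$. Let $\bar w$ be the average of $w^{(1)},\dots,w^{(K)}$.*

*(a) If $G$ is $L$-Lipschitz and $\eta=R/(2L\sqrt K)$, then*

$$F(\rho_{\bar w})-F^*\le\frac{2LR}{\sqrt K}+16\,\tau d\,n^{-2/d}.$$

*(b) If $G$ is $\ell$-smooth and $\eta=1/\ell$, then*

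$$F(\rho_{\bar w})-F^*\le\frac{\ell R^2}{2K}+16\,\tau d\,n^{-2/d}.$$

The rates in $K$ are those obtained in [1] without the entropy. The guarantee concerns the true objective at an explicit density, which can be sampled by evaluating $S_{\bar w}$ at a uniform point.

## 6 Lower bounds

Let $\mathcal S$ be the set of random vectors with at most $n$ values. The $k$-means error of $X$ with $n$ centers is $\mathrm{dist}^2(X,\mathcal S)$. The explained second moment,

$$\|X\|^2-\mathrm{dist}^2(X,\mathcal S)=\sup_{Y\in\mathcal S}\big(2\langle X,Y\rangle-\|Y\|^2\big),$$

is convex in $X$. It equals $\|X\|^2$ on $\mathcal S$, yet is smaller by at least $d\,n^{-2/d}$ at the Gaussian. No $n$-particle method can detect this difference. Both lower bounds start from this observation.

**Theorem 6.1.** *For $n\ge2$ and $A>1$, there are two $A\tau\sqrt d$-Lipschitz displacement convex functions that agree on all $n$-sparse measures and have $F^*>-\infty$. Every $n$-particle method has expected error at least $(1-1/A)\,\tau d\Lambda$ on one of them.*

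Good conditioning does not remove the obstruction. Let $e$ be a unit vector.

**Theorem 6.2.** *Let $\tau=1$ and $a=\frac14\sqrt d\,n^{-1/d}$. There are $\frac12$-displacement convex, $\frac32$-smooth functions $G_+$ and $G_-$ with the following properties.*

*(a) Both equal $\frac12\int|x|^2d\mu$ at every $n$-sparse $\mu$.*

*(b) The minimizer of $G_\pm+\mathrm{Ent}$ is $\mathcal N(\pm ae,I)$.*

*(c) Every $n$-particle method has expected error at least $d\,n^{-2/d}/64$ on one of them.*

Thus even locating the mean of the minimizer to constant accuracy takes more than exponentially many particles in $d$. Multiplying the objective by $\tau$ and rescaling space, which shifts the entropy by a constant, gives the lower bounds in Table 1 for every $L,\ell,\tau>0$.

## 7 Interacting Langevin particles

Let $\tau=1$ and $G_n(w)=G(\frac1n\sum_i\delta_{w_i})$, where the particles now have equal weights and no tree structure. The continuous-time form of noisy particle gradient descent is

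$$dw_i=-n\,\partial_{w_i}G_n(w)\,dt+\sqrt2\,dB_i .$$

Its stationary law is $P_n\propto e^{-nG_n}$. By Proposition 3.1, this law is $\lambda$-strongly log-concave when $G$ is $\lambda$-displacement convex, so the mixing rate does not depend on $n$. It remains to bound the bias. We normalize $\lambda=\frac12$ by rescaling, and translate the Dirac minimizer of $G$ to the origin.

**Theorem 7.1.** *Let $G$ be $\frac12$-displacement convex and minimized at $\delta_0$. Suppose that, for some $L\ge1$,*

$$|G(X)-G(Y)|\le L\,(1+\|X\|+\|Y\|)\,\|X-Y\|. \tag{3}$$

*Then $F$ has a unique minimizer $\mu^*$. If $0<\epsilon\le d$ and $n\ge(3d/\epsilon)^{d/2}(Ld/\epsilon)^8$, then*

$$\frac1nW_2^2\big(P_n,(\mu^*)^{\otimes n}\big)\le C\epsilon$$

*for a universal constant $C$.*

The drift may be discontinuous here. Conversely, the functions in Theorem 6.2 satisfy these assumptions, and their particles are independent Ornstein–Uhlenbeck processes. For them, the left side equals $d\,n^{-2/d}/16$. The requirement on $n$ is therefore optimal up to the constant in the base and the polynomial factor.

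## 8 Discussions

Displacement convexity controls the number of particles as well as the number of iterations. Once the entropy is present, the particle count is $(\Theta(\tau d/\epsilon))^{d/2}$, whether or not $G$ is smooth. A guarantee that is polynomial in the dimension must use further structure, such as the kernel condition of [1], or evaluate $G$ on measures that are not sparse.

Our lower bounds are worst-case statements, and the hard functions depend on $n$. They do not contradict faster rates for pairwise interactions. Our optimal method also uses unequal weights. We do not know whether equal weights suffice, or whether the polynomial factor in Theorem 7.1 can be removed.

The proof of Theorem 4.4 uses the chain rule for entropy. Other internal energies satisfying McCann's condition [4] have no such rule, and their particle complexity needs another argument.

## References

[1] H. Daneshmand, J. D. Lee, C. Jin. Efficient displacement convex optimization with particle gradient descent. arXiv:2302.04753, 2023.

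[2] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

[3] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

[4] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[5] G. Cavagnari, G. Savaré, G. E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.

[6] G. Parker. Some convexity criteria for differentiable functions on the 2-Wasserstein space. arXiv:2306.09120.

[7] A.-S. Sznitman. Topics in propagation of chaos. Saint-Flour lecture notes, 1991.

[8] F. Malrieu. Logarithmic Sobolev inequalities for some nonlinear PDE's. *Stochastic Process. Appl.*, 2001.

[9] Y. Kook, M. S. Zhang, S. Chewi, M. A. Erdogdu, M. Li. Sampling from the mean-field stationary distribution. *COLT*, 2024.

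[10] J. Jackson, D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. *Ann. Appl. Probab.*, 2025.

[11] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

[12] S. Daudin, F. Delarue, J. Jackson. On the optimal rate for the convergence problem in mean field control. *J. Funct. Anal.*, 2024.

[13] J. A. Carrillo, K. Craig, F. S. Patacchini. A blob method for diffusion. *Calc. Var. PDE*, 2019.

[14] H. Leclerc, Q. Mérigot, F. Santambrogio, F. Stra. Lagrangian discretization of crowd motion and linear diffusion. arXiv:1905.08507.

[15] A. Natale. Gradient flows of interacting Laguerre cells as discrete porous media flows. arXiv:2304.05069.

[16] Y. Deng, W. Gangbo, L. Wang. Convergence of implicit particle methods for Wasserstein gradient flows. arXiv:2611.32784.

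[17] A. Agazzi, G. Bruno, F. Pasqualotto, P. Rigollet. Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837.

[18] P. Monmarché. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.

[19] J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn, J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.

[20] A. Blanchet, V. Calvez, J. A. Carrillo. Convergence of the mass-transport steepest descent scheme for the subcritical Patlak–Keller–Segel model. *SIAM J. Numer. Anal.*, 2008.

[21] V. I. Bogachev, A. V. Kolesnikov, K. V. Medvedev. Triangular transformations of measures. *Sb. Math.*, 2005.

[22] T. A. El Moselhy, Y. M. Marzouk. Bayesian inference with optimal maps. *J. Comput. Phys.*, 2012.

[23] Y. Jiang, S. Chewi, A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. *COLT*, 2024.

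[24] G. Pagès, B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM J. Numer. Anal.*, 2012.

[25] P. P. Korovkin. *Linear Operators and Approximation Theory*. 1960.

[26] Y. Gordon, S. Reisner, C. Schütt. Umbrellas and polytopal approximation of the Euclidean ball. *J. Approx. Theory*, 1997.

[27] T. M. Cover, J. A. Thomas. *Elements of Information Theory*. 2006.

[28] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[29] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

[30] L. Dümbgen, R. Samworth, D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Ann. Statist.*, 2011.

[31] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

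[32] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[33] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

## Appendix

### A Proofs for Section 3

**Proof of Proposition 3.1.** (a) Let $(X,Y)$ be uniform on finitely many pairs $(x_i,y_i)$, with $x_i-x_j$ and $y_i-y_j$ linearly independent whenever $i\ne j$. The points $(1-t)x_i+ty_i$ are then distinct at every time. Between any two times near a given one, each point is closer to its own later position than to any other. The identity matching is thus optimal. So $t\mapsto G((1-t)X+tY)$ is locally convex, hence convex. Since $d\ge2$, such couplings are $W_2$-dense among measures on $\mathbb R^{2d}$. Continuity gives (a).

(b) Let $\rho$ be the law of $\mathbb E[X\mid\mathcal A]$. Take copies $X^1,\dots,X^k$ of $X$ that are conditionally independent given $\mathcal A$. By (a), $G(\frac1k\sum_iX^i)\le G(X)$. The average converges to $\mathbb E[X\mid\mathcal A]$ in $L^2$. ∎

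**Proof of Lemma 3.2.** For uniform $U$, let $T_j(u)$ be the $u_j$-quantile of the law of $X_j$ given $X_{<j}=T_{<j}(u)$. Its derivative in $u_j$ is almost everywhere the reciprocal of the conditional density. For Gaussian $U$, first apply the Gaussian distribution function to each coordinate. This proves (a).

The vectors $T_{<j}(U)$ and $U_{<j}$ determine each other. Hence (b) follows from the chain rule and the monotone change of variables in one dimension. For (c), apply Fatou's lemma to the nonnegative difference quotients, and then use concavity of the logarithm. ∎

### B Proofs for Section 4

**Proof of Lemma 4.1.** Let $\Phi$ be the distribution function of $f$ and $Q$ its quantile function. Let $U_k$ be uniform on $I_k$, and for $1\le k<m$ put

$$\varphi_k(u)=\mathbb P(U_k\le u)-\mathbb P(U_{k+1}\le u).$$

This function rises linearly from $0$ to $1$ on $I_k$ and returns to $0$ on $I_{k+1}$. A difference of means is the integral of the opposite difference of distribution functions. Applying this to $Q(U_k)$ and $Q(U_{k+1})$ gives

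$$q_{k+1}-q_k=\int_{\mathbb R}\varphi_k(\Phi(x))\,dx .$$

*Step 1: a bound independent of $f$.* Suppose that $\theta_1,\dots,\theta_{m-1}\ge0$ sum to one on $(0,1)$, that $\theta_k$ vanishes outside $I_k\cup I_{k+1}$, and that $\int\theta_k=a_k$. Since $\Phi$ maps $f$ to the uniform law, $f_k=(\theta_k\circ\Phi)f$ has integral $a_k$. Jensen's inequality for the density $f_k/a_k$ yields

$$a_k\log\frac{q_{k+1}-q_k}{a_k}\ \ge\ \int f_k\log\frac{\varphi_k\circ\Phi}{f_k}.$$

Summing over $k$ gives

$$h(q)\le\mathrm{Ent}(f)+\sum_{k=1}^{m-1}\int_0^1\theta_k\log\frac{\theta_k}{\varphi_k}. \tag{4}$$

*Step 2: one interval.* We claim that for each $z\in[-1,1]$ there is $\vartheta_z:[0,1]\to[0,1]$ with $\int\vartheta_z=(1+z)/2$ and

$$D(\vartheta_z):=\int_0^1\Big[\vartheta_z\log\frac{\vartheta_z}{s}+(1-\vartheta_z)\log\frac{1-\vartheta_z}{1-s}\Big]ds\le\frac{25}{16}z^2 .$$

For $0\le z\le\frac13$, take $\vartheta_z(s)=s+3zs(1-s)$. By $\log x\le x-1$, the integrand is at most

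$$\frac{(\vartheta_z-s)^2}{s(1-s)}=9z^2s(1-s).$$

Thus $D(\vartheta_z)\le\frac32z^2$. Next take $\vartheta_1\equiv1$, for which $D=1$. For $\frac13\le z\le1$, interpolate linearly between $\vartheta_{1/3}$ and $\vartheta_1$. Convexity of $D$ gives $D(\vartheta_z)\le(5z-1)/4\le\frac{25}{16}z^2$. Negative values are covered by $\vartheta_{-z}(s)=1-\vartheta_z(1-s)$.

*Step 3: assembling the intervals.* Put $z_k=(a_k-a_{k-1})/(a_k+a_{k-1})$. On $I_k$, with increasing affine coordinate $s\in[0,1]$, define

$$\theta_k=\vartheta_{z_k}(s),\qquad\theta_{k-1}=1-\vartheta_{z_k}(s),$$

and let the other $\theta_l$ vanish there. Since $z_1=1$ and $z_m=-1$, the auxiliary functions $\theta_0$ and $\theta_m$ are zero. For $1\le k<m$, each of $I_k$ and $I_{k+1}$ contributes $a_k/2$ to $\int\theta_k$. So Step 1 applies.

The last term in (4) equals $\sum_{k=1}^mp_kD(\vartheta_{z_k})$, which is $1$ when $m=2$. In general,

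$$\sum_{k=1}^mp_kz_k^2=\sum_{k=1}^m\frac{(a_k-a_{k-1})^2}{2(a_k+a_{k-1})}\le\sum_{k=1}^m\big(\sqrt{a_k}-\sqrt{a_{k-1}}\big)^2=4\sin^2\frac\pi{2m}\le\frac{\pi^2}{m^2}.$$

Here $(\sqrt{a_k})$ is the first unit eigenvector of the discrete Dirichlet Laplacian, which gives the second equality. Finally, $25\pi^2/16<16$. ∎

**Proof of Lemma 4.2.** Given $U$, draw $\alpha$ with probability $\prod_{j\in B}b_{\alpha_j}(U_j)$. Then $w_\alpha\sim\mu_w$ and $\mathbb E[w_\alpha\mid U]=S_w(U)$, so $\rho_w\preceq\mu_w$. Because $\sum_kb_k=1$, the tree condition makes $S_w$ triangular. For $j\in B$ and $u_j\in(t_{k-1},t_k)$,

$$\partial_jS_{w,j}(u)=\sum_{(\alpha_l)_{l\ne j}}\Big(\prod_{l\in B\setminus\{j\}}b_{\alpha_l}(u_l)\Big)\frac{w^{j,\alpha}_{k+1}-w^{j,\alpha}_k}{a_k}.$$

This is a convex combination of positive numbers. Apply concavity of the logarithm and integrate in $u$, using $\int b_{\alpha_l}=p_{\alpha_l}$ and $t_k-t_{k-1}=a_k$. The result is

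$$-\mathbb E\log\partial_jS_{w,j}(U)\le\sum_\alpha p_\alpha h(w^{j,\alpha}).$$

Sum over $j\in B$. ∎

**Proof of Lemma 4.3.** Finite second moments give $E_j>-\infty$ for all $j$, so every $E_j$ is finite. Let $T$ be the conditional quantile map of $\mu$ from Appendix A, and set

$$w_\alpha=\mathbb E\big[T(U)\ \big|\ U_l\in I_{\alpha_l}\text{ for all }l\in B\big].$$

Then $\mu_w\preceq\mu$. Since $T$ is triangular and $U$ has independent coordinates, $w$ is a tree configuration.

Fix $j\in B$, and let $q_k(u_{<j})$ be the average of $T_j(u_{<j},\cdot)$ over $I_k$. Lemma 4.1, applied to the conditional laws, gives $\mathbb E\,h(q(U_{<j}))\le E_j+c_m$. Moreover,

$$w^{j,\alpha}=\mathbb E\big[q(U_{<j})\ \big|\ U_l\in I_{\alpha_l}\text{ for all }l\in B,\ l<j\big].$$

Convexity of $h$ now gives $\sum_\alpha p_\alpha h(w^{j,\alpha})\le E_j+c_m$. ∎

**Proof of Theorem 4.4.** Lemmas 4.2 and 3.2(b) give $\mathrm{Ent}(\rho_w)\le H(w)$. Together with Lemmas 4.2 and 4.3, this proves the first statement. Proposition 3.1(a) and convexity of $h$ show that $\widehat F$ is convex. Proposition 3.1(b) gives $G(\rho_w)\le G(\mu_w)$, hence $F(\rho_w)\le\widehat F(w)$. For the configuration constructed from $\mu$, it also gives $\widehat F(w)\le F(\mu)+16\tau d/m^2$. Take the infimum over $\mu$. ∎

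### C Proof of Theorem 5.1

Let $v$ be the configuration that Theorem 4.4 associates with the minimizer. Then $\widehat F(v)\le F^*+16\tau d/m^2$, and the convex order gives $\|v\|\le R$.

Write $\Delta=w^{(k+1)}-w^{(k)}$. Optimality in (2) implies

$$\langle g^{(k)},w^{(k+1)}-v\rangle+\tau H(w^{(k+1)})-\tau H(v)\le\frac{\|v-w^{(k)}\|^2-\|v-w^{(k+1)}\|^2-\|\Delta\|^2}{2\eta}.$$

Tree configurations embed linearly and isometrically in $L^2$. So $w\mapsto G(\mu_w)$ is convex and inherits the regularity of $G$. Therefore

$$G(\mu_{w^{(k+1)}})-G(\mu_v)\le\langle g^{(k)},w^{(k+1)}-v\rangle+r_k,$$

with $r_k=2L\|\Delta\|$ in (a) and $r_k=\frac\ell2\|\Delta\|^2$ in (b). The quantity $r_k-\|\Delta\|^2/(2\eta)$ is at most $2\eta L^2$ in (a) and is zero in (b).

Add the two inequalities, sum over $k$, and use convexity of $\widehat F$. This gives

$$\widehat F(\bar w)-\widehat F(v)\le \frac{R^2}{2\eta K}+2\eta L^2,$$

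with the last term absent in (b). Substitute $\eta$ and use $F(\rho_{\bar w})\le\widehat F(\bar w)$. ∎

### D Proofs for Section 6

Let $Z\sim\gamma$. For $Y\in\mathcal S$, the Gaussian rate-distortion bound [27] reads $\log n\ge I(Z;Y)\ge\frac d2\log(d/\|Z-Y\|^2)$. Hence

$$\mathrm{dist}^2(Z,\mathcal S)\ge d\,n^{-2/d}. \tag{5}$$

**Proof of Theorem 6.1.** By scaling the objective, assume $\tau=1$. Put $\kappa=1-n^{-2/d}$ and define

$$N(X)=\sup_{Y\in\mathcal S,\ \|Y\|\le1}\langle X,Y\rangle,\qquad \mathrm{Corr}(X)=\sup_{Z\sim\gamma}\langle X,Z\rangle .$$

Both functions are convex and depend only on the law of $X$. Their Lipschitz constants are at most $1$ and $\sqrt d$. Since $\mathcal S$ is a cone, $N(X)^2=\|X\|^2-\mathrm{dist}^2(X,\mathcal S)$. Thus (5) gives $N(Z)\le\sqrt{\kappa d}$, and so

$$\mathrm{Corr}(X)\le\sqrt{\kappa d}\,\|X\|=\sqrt{\kappa d}\,N(X)\qquad\text{for }X\in\mathcal S. \tag{6}$$

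Expanding the squares in Talagrand's inequality $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\,|\,\gamma)$ [28] gives

$$\mathrm{Corr}(\rho)\ge d+t,\qquad t:=\mathrm{Ent}(\gamma)-\mathrm{Ent}(\rho). \tag{7}$$

Now set

$$G_1=A\big(\sqrt{\kappa d}\,N-d\big)_+,\qquad G_0=A\big(\max\{\sqrt{\kappa d}\,N,\mathrm{Corr}\}-d\big)_+ .$$

These functions are convex on $L^2$, hence displacement convex, and they are $A\sqrt d$-Lipschitz. By (6), they agree on $\mathcal S$.

The objectives $F_i=G_i+\mathrm{Ent}$ are bounded below. Indeed, testing $N$ with a two-valued sign vector gives $N(X)\ge\mathbb E|X_j|$. Comparison with a product of Laplace laws then gives $\mathrm{Ent}(X)\ge-d-d\log(2N(X))$, while each $G_i$ grows at least linearly in $N$.

We have $G_0(Z)=0$ and $G_1(Z/\kappa)=0$. Therefore $F_0^*\le\mathrm{Ent}(\gamma)$ and $F_1^*\le\mathrm{Ent}(\gamma)-d\Lambda$. For any $\rho$ with finite entropy, (7) and $G_1\ge0$ yield

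$$F_0(\rho)-F_0^*\ge At_+-t,\qquad F_1(\rho)-F_1^*\ge d\Lambda-t .$$

The average of these errors with weights $1/A$ and $1-1/A$ is at least $(1-1/A)d\Lambda$. This also holds when the entropy is infinite. The output of an $n$-particle method has the same law for $G_0$ and $G_1$, so taking expectations completes the proof. ∎

**Sharpness of Theorem 4.4.** Let $\rho\preceq\nu\preceq\gamma$ with $\nu$ $n$-sparse. Proposition 3.1(b) and (6) give

$$\mathrm{Corr}(\rho)\le\mathrm{Corr}(\nu)\le\sqrt{\kappa d}\,N(\nu)\le\sqrt{\kappa d}\,N(\gamma)\le\kappa d.$$

By (7), $\mathrm{Ent}(\rho)-\mathrm{Ent}(\gamma)\ge(1-\kappa)d=d\,n^{-2/d}$.

**Proof of Theorem 6.2.** Write $s(X)=\mathbb E[X\cdot e]$, and let $\mathcal B_\pm=\mathcal S\cup\{X:\pm s(X)\le-a\}$. Define

$$\Psi_\pm(Y)=\sup_{W\in\mathcal B_\pm}\Big(\langle Y,W\rangle-\tfrac14\|W\|^2\Big)=\|Y\|^2-\tfrac14\mathrm{dist}^2(2Y,\mathcal B_\pm),$$

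$$\Gamma_\pm(X)=\inf_Y\big\{\Psi_\pm(Y)+\|X-Y\|^2\big\},\qquad G_\pm(X)=\tfrac12\Gamma_\pm(X)+\tfrac14\|X\|^2 .$$

All these functions depend only on laws. The function $\Gamma_\pm$ is a Moreau envelope of a continuous convex function, so it is convex and $2$-smooth. This gives the stated regularity of $G_\pm$.

Choosing $Y=X/2$ shows $\Gamma_\pm(X)\le\frac12\|X\|^2$. Keeping a single $W\in\mathcal B_\pm$ in the supremum shows $\Gamma_\pm(X)\ge\langle X,W\rangle-\frac12\|W\|^2$. Thus

$$\tfrac12\|X\|^2-\tfrac14\mathrm{dist}^2(X,\mathcal B_\pm)\le G_\pm(X)\le\tfrac12\|X\|^2, \tag{8}$$

which proves (a).

Add $\frac d2\log2\pi$ to the objectives $F_\pm$, so that $\frac12\|X\|^2+\mathrm{Ent}(X)$ becomes the relative entropy to $\gamma$. For $X\sim\rho$ with $s=s(X)$, we have $\mathrm{KL}(\rho\,|\,\gamma)\ge s^2/2$, with equality only at $\mathcal N(se,I)$. Also $\mathrm{dist}(X,\mathcal B_\pm)\le|s\pm a|$. By (8),

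$$F_\pm(\rho)\ge\frac{s^2}2-\frac{(s\pm a)^2}4=\frac{(s\mp a)^2}4-\frac{a^2}2. \tag{9}$$

To attain this bound, take $X=Z+ae$ and $Y=(Z+3ae)/2$. The distance from $2Y$ to the half-space in $\mathcal B_+$ is $4a$. Its distance to $\mathcal S$ is at least $4a$, by (5) and translation invariance. Since $\|Y\|^2+\|X-Y\|^2=\frac12\|X\|^2+2a^2$, we obtain $\Gamma_+(X)\le\frac12\|X\|^2-2a^2$. Hence $F_+(X)\le a^2/2-a^2=-a^2/2$.

The other sign is symmetric. Together with (9), this gives $F_\pm^*=-a^2/2$ and proves (b). By (9), the average of the two errors at any $\rho$ is at least $a^2/4=d\,n^{-2/d}/64$. With (a), this proves (c). ∎

### E Proof of Theorem 1.1

The lower bound follows from Theorem 6.1 as $A\to\infty$.

Suppose $n\ge2^d$, and take $m=\lfloor n^{1/d}\rfloor\ge\frac23n^{1/d}$. An $n$-particle method knows $\widehat F$ and can return $\rho_w$ for a configuration arbitrarily close to optimal. Theorem 4.4 gives $\mathcal E\le36\,\tau d\,n^{-2/d}\le36\,\tau d\Lambda$.

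Suppose $2\le n<2^d$. Take $m=2$ and $k=\lfloor\log_2n\rfloor$. Partition the coordinates into $J=\lceil d/k\rceil$ blocks $B$, each of size at most $k$. Choose a tree configuration $w^B$ over each block, and consider

$$\frac1J\sum_BG(\mu_{w^B})+\tau\sum_BH(w^B)+\tau d\log J. \tag{10}$$

This expression evaluates $G$ only at $n$-sparse measures. By Lemma 4.3 and Proposition 3.1, its infimum is at most $F^*+\tau d(1+\log J)$.

When (10) is finite, the map $S=\frac1J\sum_BS_{w^B}$ is increasing and triangular, with $\partial_jS_j=\frac1J\partial_jS_{w^B,j}$ for $j\in B$. Proposition 3.1 and Lemmas 3.2 and 4.2 show that $F(S(U))$ is at most (10). Returning the law of $S(U)$ therefore gives $\mathcal E\le\tau d(1+\log J)$.

Since $e^{-\Lambda}\le2(\log n)/d$,

$$J\le\frac{4d\log2}{\log n}\le8(\log2)\,e^\Lambda .$$

Hence $1+\log J\le\Lambda+3$. In this regime $\Lambda\ge\log\frac43$, so $\Lambda+3\le36\Lambda$.

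For the particle count, the inequality $\Lambda\ge n^{-2/d}$ gives necessity. For sufficiency, apply Theorem 4.4 with $m=\lceil4\sqrt{\tau d/\epsilon}\,\rceil\le5\sqrt{\tau d/\epsilon}$. ∎

### F Proof of Theorem 7.1

Triangular maps now start from Gaussian measures, and $C$ denotes universal constants.

*Step 1: the minimizer.* Since $G(X)\ge G(\delta_0)+\frac14\|X\|^2$, the objective is bounded below. By Proposition 3.1 and Lemma 3.2, $T\mapsto F(T(U))$ is $\frac12$-strongly convex on increasing triangular maps. A minimizing sequence is therefore Cauchy in $L^2(\gamma)$. The entropy is $W_2$-lower semicontinuous, so the limit law $\mu^*$ is a minimizer. Strong convexity also gives

$$W_2^2(\rho,\mu^*)\le4\,(F(\rho)-F^*),\qquad W_2^2(Q,P_n)\le4\,\mathrm{KL}(Q\,|\,P_n). \tag{11}$$

The second inequality is the same argument on $\mathbb R^{nd}$. The first implies uniqueness.

*Step 2: moments.* We use the log-concave projection theorem [30, Theorem 2.2 and Remark 2.3]: for a measure $\mu$ with a density and finite mean, $\int\log f\,d\mu$ has a maximizer among log-concave densities $f$, and this maximizer satisfies $f\preceq\mu$. Optimality among the densities proportional to $f^s$ gives $\mathrm{Ent}(f)=\int\log f\,d\mu$. For $\mu=\mu^*$, it follows that $F(f)\le F^*-\mathrm{KL}(\mu^*\,|\,f)$. So $\mu^*=f$ is log-concave.

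For $X\sim\mu^*$ and $0<s<1$, strong convexity and $G(\delta_0)\le G(X)$ give

$$0\le F(sX)-F(X)\le-\tfrac14s(1-s)\|X\|^2-d\log s.$$

Letting $s\to1$ yields $\|X\|^2\le4d$. The same dilation argument and symmetry bound the second moment of each particle under $P_n$ by $4d$. These marginals are also log-concave. Borell's inequality $\mathbb E|X|^8\le C(\mathbb E|X|^2)^4$ for log-concave laws [32] bounds all these eighth moments by $Cd^4$.

*Step 3: coupling a sample to the Gaussian.* This step is a form of Wyner's soft covering [29]. Put $r=e^{-\epsilon/d}$, and let $M(u,v)$ be the density of $\mathcal N(ru,(1-r^2)I)$ with respect to $\gamma(dv)$. This kernel is symmetric, and a Gaussian integral gives

$$\iint M^{3/2}d\gamma\,d\gamma=(1-r^2)^{-d/4}(1-r^2/4)^{-d/2}.$$

Draw $\mathbf U=(U_1,\dots,U_n)\sim\gamma^{\otimes n}$. Set

$$M_i=M(U_i,\cdot),\qquad\bar M=\frac1n\sum_iM_i,\qquad \delta=\mathbb E\int|\bar M-1|\,d\gamma.$$

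The von Bahr–Esseen inequality [31] states that $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ for independent centered variables. Applied at each $v$, it gives $\delta^{3/2}\le4n^{-1/2}\iint M^{3/2}$. Since $1-r^2\ge0.86\,\epsilon/d$,

$$\delta^3\le\frac{16}n\Big(\frac{3d}\epsilon\Big)^{d/2}\le16\Big(\frac\epsilon{Ld}\Big)^8. \tag{12}$$

We correct the kernels to have exact marginals. Let $K_i^0=M_i/\max(1,\bar M)$ and $\delta_i=1-\int K_i^0d\gamma$. The average of the $\delta_i$ is $\bar\delta=\int(1-\bar M)_+d\gamma=\frac12\int|\bar M-1|\,d\gamma$. Define

$$K_i=K_i^0+\frac{\delta_i}{\bar\delta}(1-\bar M)_+ ,$$

omitting the correction if $\bar\delta=0$. Then

$$\int K_i\,d\gamma=1,\qquad\frac1n\sum_iK_i=1,\qquad\mathbb E\,\frac1n\sum_i\int|K_i-M_i|\,d\gamma\le\delta .$$

Given $\mathbf U$, the kernels $K_i$ thus couple a uniform index with a Gaussian vector.

Let $T$ be an increasing triangular map from $\gamma$ to $\mu^*$. Let $\Phi=(\Phi_1,\dots,\Phi_n)$ be one from $\gamma^{\otimes n}$ to $P_n$, with coordinates ordered particle by particle. For either $\psi_i=T(v)$ or $\psi_i=\Phi_i(\mathbf U)$, Hölder's inequality and Step 2 give

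$$\mathbb E\frac1n\sum_i\int|K_i-M_i|\,|\psi_i|^2d\gamma\le\delta^{3/4}\Big(\mathbb E\frac1n\sum_i\int(K_i+M_i)|\psi_i|^8d\gamma\Big)^{1/4}\le Cd\,\delta^{3/4}. \tag{13}$$

*Step 4: from the minimizer to particles.* Put $T_r(u)=\mathbb E\,T(ru+\sqrt{1-r^2}\,\xi)$ with $\xi\sim\gamma$, and let $\rho$ be the law of $T_r(U_1)$. Then $\rho\preceq\mu^*$. Lemma 3.2 gives

$$\mathrm{Ent}(\rho)\le\mathrm{Ent}(\mu^*)-d\log r=\mathrm{Ent}(\mu^*)+\epsilon.$$

In particular, $F(\rho)\le F^*+\epsilon$.

The points $Y_i=T_r(U_i)=\int M_iT\,d\gamma$ are independent with law $\rho$. Put $Y_i'=\int K_iT\,d\gamma$. The empirical measure of $Y'$ is dominated by $\mu^*$ in the convex order, so $G_n(Y')\le G(\mu^*)$. By Cauchy–Schwarz, the bound $\int|K_i-M_i|\,d\gamma\le2$, and (13),

$$\mathbb E\,\frac1n\sum_i|Y_i-Y_i'|^2\le Cd\,\delta^{3/4}.$$

Both configurations have expected second moment at most $4d$. Condition (3) and (12) therefore bound the expected change in $G_n$ by $CLd\,\delta^{3/8}\le C\epsilon$. We conclude that

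$$\mathbb E\,G_n(Y)+\mathrm{Ent}(\rho)\le F^*+C\epsilon. \tag{14}$$

*Step 5: from particles to a density.* Define

$$S(v)=\mathbb E\,\frac1n\sum_iM_i(v)\Phi_i(\mathbf U),\qquad S'(v)=\mathbb E\,\frac1n\sum_iK_i(v)\Phi_i(\mathbf U),$$

and regard them as random vectors under $\gamma$. For fixed $\mathbf U$, the law of $\frac1n\sum_iK_i\Phi_i$ is dominated by the empirical measure of $\Phi(\mathbf U)$. The two parts of Proposition 3.1 give $G(S')\le\mathbb E_{P_n}G_n$.

Since $\mathbb E\frac1n\sum_i|K_i-M_i|\le2$ at every $v$, Cauchy–Schwarz and (13) give $\|S-S'\|^2\le Cd\,\delta^{3/4}$. Also $\|S\|^2,\|S'\|^2\le4d$. As in Step 4, we obtain $G(S)\le\mathbb E_{P_n}G_n+C\epsilon$.

By symmetry of $M$, the vector $S(v)$ is the average of $\Phi_i(\mathbf U)$ when $i$ is uniform, $U_i=rv+\sqrt{1-r^2}\,\xi$, and the other $U_l$ are independent Gaussians. Each averaged map is increasing and triangular in $v$. Its diagonal derivatives are $r$ times the corresponding diagonal derivatives of $\Phi$. When $v\sim\gamma$, the vector $\mathbf U$ has law $\gamma^{\otimes n}$ for each $i$. Lemma 3.2 therefore gives $\mathrm{Ent}(S)\le\frac1n\mathrm{Ent}(P_n)+\epsilon$. Consequently,

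$$F^*\le F(S)\le\mathbb E_{P_n}G_n+\frac1n\mathrm{Ent}(P_n)+C\epsilon. \tag{15}$$

*Step 6: conclusion.* Since $P_n\propto e^{-nG_n}$, inequalities (14) and (15) give

$$\frac1n\mathrm{KL}(\rho^{\otimes n}\,|\,P_n)=\mathbb E\,G_n(Y)+\mathrm{Ent}(\rho)-\mathbb E_{P_n}G_n-\frac1n\mathrm{Ent}(P_n)\le C\epsilon .$$

By (11), $W_2^2(\rho^{\otimes n},P_n)\le Cn\epsilon$ and $W_2^2(\rho^{\otimes n},(\mu^*)^{\otimes n})\le4n\epsilon$. The triangle inequality completes the proof. ∎
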